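# Nonparametric estimation of the relative error regression function for censored lifetimes that may be arbitrarily short

Claude

*Autonomous unpublished manuscript*

**Abstract.** We estimate the relative error regression function under random right censoring, without bounding the lifetime away from zero or infinity. The estimator smooths shorter lifetimes with wider bandwidths. We obtain its uniform almost sure rate for every law of the short lifetimes with a finite second inverse moment, a matching minimax lower bound for almost complete convergence, and the same rate when the smoothness is unknown. If the covariate has a smooth density given a short lifetime, the classical rate $(\log n/n)^{s/(2s+d)}$ needs only an inverse moment of order $4-2d/(s+d)$. This order is sharp, and it allows synthetic data of infinite variance.

**Table of contents**

1. Introduction
2. The model
3. Hypotheses and main results
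4. Comparison with other estimators
5. Proofs and auxiliary results
6. Appendix
7. Conclusion

## 1. Introduction

A prediction of a duration is often judged by its error in proportion to that duration. Let $T>0$ be a lifetime and $X\in\mathbb R^d$ a covariate. Park and Stefanski (1998) showed that $\mathbb E[(T-m)^2/T^2\mid X=x]$ is minimized by the relative error regression (RER) function
$$\mu(x)=\frac{\mathbb E[T^{-1}\mid X=x]}{\mathbb E[T^{-2}\mid X=x]}.$$
The criterion gives little weight to long lifetimes and very large weight to short ones.

Jones et al. (2008) studied kernel and local linear estimators of $\mu$ for complete data. For right censored data, Bouhadjera, Ould Saïd and Remita (2019) proved uniform consistency and asymptotic normality of the kernel estimator. Bouhadjera and Ould Saïd (2020) introduced the local linear version and stated the uniform rate
$$O(h^3)+O_{a.s.}\big(\sqrt{\log n/(nh)}\big).\tag{1.1}$$
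Both papers assume that $T$ and $T^{-1}$ are bounded and that the probability of remaining uncensored is bounded below. The local linear estimator is also the subject of Bouhadjera and Ould Saïd (2022); our comments refer to the 2020 text. Maillot and Viallon (2007) obtained an exact uniform law of the logarithm for bounded transforms of a censored response.

A bound on $T^{-1}$ excludes every Weibull and gamma law. General results for complete data indicate how far it can be relaxed when the smoothness is $s$. At the usual bandwidth, the condition of Einmahl and Mason (2005) requires an inverse moment of order $4+2d/s$. For Lipschitz regression functions, the median-of-means estimator of Ben-Hamou and Guyader (2023) needs a bounded conditional variance, which here means order $4$. Heavy tails are treated in $L^2$ loss by Li and Neykov (2026) and, for errors independent of the covariate, by Han and Wellner (2019).

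In this paper we go below order $4$, under censoring and in uniform loss. We assume that the density of $X$ given $T=t$ is smooth for small $t$, a condition which is void when $T^{-1}$ is bounded. No additive or multiplicative structure is imposed. The rate $(\log n/n)^{s/(2s+d)}$ of Stone (1982) is then attained as soon as
$$\mathbb E\,T^{-p^\star}<\infty,\qquad p^\star=4-\frac{2d}{s+d}.$$
When this moment is infinite, we determine the optimal almost complete rate for each lifetime law. The lifetime may be unbounded, and the probability of remaining uncensored may tend to zero.

A new estimator is necessary. We show that the term $h^3$ in (1.1) is incorrect, and that short lifetimes make the local linear estimator polynomially suboptimal at every bandwidth.

Several ingredients are borrowed. Bandwidths attached to observations appear in Abramson (1982), where they depend on the density at the observation; ours depend on the response. Truncation is a standard device for heavy-tailed means (Bubeck et al., 2013), whose optimal deviations are studied by Devroye et al. (2016). Our analysis of the Kaplan–Meier weights uses the martingale method of Gill (1980). The adaptation step is a variant of the methods of Lepski (1990) and Goldenshluger and Nemirovski (1997).

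Section 2 defines the estimator and Section 3 states the results. Section 4 compares them with what other procedures can achieve. The proofs are in Section 5, and the standard inequalities they use are in Section 6.

## 2. The model

We observe $n$ independent copies $(Y_i,\delta_i,X_i)$ of $(Y,\delta,X)$, where $Y=\min(T,C)$ and $\delta=\mathbf 1_{\{T\le C\}}$. The censoring time $C\in(0,\infty]$ is independent of $(T,X)$ and has a continuous distribution function $G$. We write $\overline G=1-G$. Let $F$ be the law of $T$, and suppose that $X$ has a density $f(\cdot|t)$ given $T=t$. Then
$$\mu=\frac{r_1}{r_2},\qquad r_\ell(x)=\int t^{-\ell}f(x|t)\,F(dt),\quad \ell=1,2.$$

Put $R(t)=\#\{i:Y_i\ge t\}$. The left-continuous Kaplan–Meier estimator of $\overline G$ is
$$\overline G_n(t)=\prod_{j:\,Y_j<t,\ \delta_j=0}\Big(1-\frac1{R(Y_j)}\Big).$$
It is positive at every $Y_i$. As in the earlier work on censored RER, we use the synthetic data
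$$T_i^{\star,-\ell}=\frac{\delta_iY_i^{-\ell}}{\overline G(Y_i)},\qquad \widehat T_i^{\star,-\ell}=\frac{\delta_iY_i^{-\ell}}{\overline G_n(Y_i)}.$$
If $\overline G(T)>0$ almost surely, independence gives
$$\mathbb E[T^{\star,-\ell}\mid T,X]=T^{-\ell},\qquad \mathbb E[(T^{\star,-\ell})^2\mid T,X]=T^{-2\ell}/\overline G(T).\tag{2.1}$$

Fix $t_0\ge0$, call a lifetime *short* if it is at most $t_0$, and set
$$u(t)=\max\{1,(t_0/t)^2\}.$$
For a working smoothness $\sigma>0$ and a level $M\ge1$, define
$$h(t)=\min\{1,u(t)/M\}^{1/(\sigma+d)},\qquad h_0=M^{-1/(\sigma+d)}.\tag{2.2}$$
Thus $h(t)=h_0$ for $t>t_0$. For $1\le i\le n$, let $h_i=h(Y_i)$ if $\delta_i=1$, and $h_i=h_0$ otherwise. Given a kernel $K$, put
$$\widehat r_\ell(x;\sigma,M)=\frac1n\sum_{i=1}^n\min\big\{\widehat T_i^{\star,-\ell}h_i^{-d},\,M\big\}\,K\Big(\frac{X_i-x}{h_i}\Big).\tag{2.3}$$
Let $\widehat M_\sigma$ be the smallest $M\in\{1,2,4,\dots\}$ such that
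$$\sum_{i=1}^n h_i^{2\sigma+d}\le\log n.\tag{2.4}$$
Our estimator is
$$\widehat\mu_\sigma(x)=\frac{\widehat r_1(x;\sigma,\widehat M_\sigma)}{\widehat r_2(x;\sigma,\widehat M_\sigma)}.$$
A ratio with a nonpositive denominator is set to zero.

**Remark 1.** An observation of weight $u$, smoothed at bandwidth $h$, contributes about $uh^s$ to the bias and $u^2h^{-d}$ to the variance. If $h$ is proportional to $u^{1/(s+d)}$, both contributions are proportional to $u^{p^\star/2}$, and $p^\star/2<2$. This is the reason for (2.2). Rule (2.4) extends the usual balance $nh^{2s+d}\asymp\log n$.

When only an upper bound $\bar s$ on the smoothness is known, let $\sigma_j=j/\log n$ for $1\le j\le J=\lfloor\bar s\log n\rfloor$. Given $A>0$, let $I_{\ell,j}(x)$ be the closed interval with centre $\widehat r_\ell(x;\sigma_j,\widehat M_{\sigma_j})$ and radius $A\widehat M_{\sigma_j}\log n/n$. Starting from $0$, project successively onto $I_{\ell,J}(x),I_{\ell,J-1}(x),\dots,I_{\ell,1}(x)$, and call the result $\bar r_\ell(x)$. The adaptive estimator is $\bar\mu=\bar r_1/\bar r_2$.

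## 3. Hypotheses and main results

Let $\mathcal C\subset\mathbb R^d$ be compact, let $\mathcal C'$ be its closed unit neighbourhood, and write $\|g\|=\sup_{\mathcal C}|g|$. A smaller neighbourhood can be used by rescaling $X$.

We say that $g\in\Sigma(s,B)$ if $|g|\le B$ on $\mathcal C'$ and, for each $x\in\mathcal C$, some polynomial $P_x$ of degree less than $s$ satisfies
$$|g(y)-P_x(y)|\le B|y-x|^s\quad\text{for }|y-x|\le1.$$
Fix $0<s\le\bar s$ and $B\ge1$.

- **H1.** $K$ is Lipschitz and supported in the unit ball, $\int K=1$, and $\int z^\alpha K(z)\,dz=0$ for $1\le|\alpha|<\bar s$.
- **H2.** $r_1,r_2\in\Sigma(s,B)$, and $r_2\ge1/B$ on $\mathcal C$.
- **H3.** $f(\cdot|t)\in\Sigma(s,B)$ for $F$-almost every $t\le t_0$.
- **H4.** $\int_{t>t_0}t^{-2\ell}\,\overline G(t)^{-1}f(x|t)\,F(dt)\le B$ for $x\in\mathcal C'$ and $\ell=1,2$.
- **H5.** $\mathbb E\,T^{-2}\le B$, $\overline G(t_0)\ge1/B$, and $\overline G(T)>0$ almost surely.

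### 3.1. Comments on the hypotheses

For continuous $G$, the distributional assumptions of Bouhadjera and Ould Saïd (2020) imply H2–H5 with $d=s=1$ and $t_0=0$. In that case H3 is void and all the bandwidths coincide.

H3 requires no regularity in $t$. Proposition 4.2 shows that it cannot be omitted. H4 is a variance condition on the long lifetimes alone, and it replaces the assumptions of bounded support and of a positive lower bound on $\overline G(T)$.

For example, let $T=a(X)\xi$, where $\xi$ is independent of $X$ and Weibull with shape $p>2$. Suppose that $a$ is smooth and lies between two positive constants, that $X$ has a smooth density which is positive on $\mathcal C$, and that $C$ is exponential. Then H2–H5 hold for every $t_0>0$ and a suitable $B$.

### 3.2. Main results

Write $\varepsilon_n=\log n/n$ and define
$$\beta_\sigma(M)=\mathbb E\Big[u(T)\min\{1,u(T)/M\}^{\sigma/(\sigma+d)}\Big],\qquad \omega_\sigma(\varepsilon)=\min_{M\ge1}\{M\varepsilon+\beta_\sigma(M)\}.$$
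By H5 and dominated convergence, $\beta_\sigma$ is continuous and decreases to $0$. Hence the minimum is attained, and $\omega_\sigma(\varepsilon)\to0$ as $\varepsilon\to0$.

The notation $a\lesssim b$ means $a\le cb$, with $c$ depending only on $B,d,K,t_0$ and $\mathcal C$.

**Theorem 3.1.** *Under H1–H5, for $n$ large enough, with probability at least $1-n^{-2}$,*
$$\|\widehat\mu_s-\mu\|\lesssim\omega_s(\varepsilon_n).$$
*In particular,*
$$\sup_{x\in\mathcal C}|\widehat\mu_s(x)-\mu(x)|=O_{a.s.}\Big(\omega_s\Big(\frac{\log n}{n}\Big)\Big).$$

**Corollary 3.2.** *Let $t_0>0$.*

*(i) $\omega_s(\varepsilon_n)=O(\varepsilon_n^{s/(2s+d)})$ if and only if $\mathbb E\,T^{-p^\star}<\infty$.*

*(ii) If $F(t)\asymp t^p$ as $t\downarrow0$, with $p>2$, then*
$$\omega_s(\varepsilon_n)\asymp\begin{cases}(\log n/n)^{s/(2s+d)},&p>p^\star,\\ n^{-s/(2s+d)}\log n,&p=p^\star,\\ (\log n/n)^{1-2/p},&p<p^\star.\end{cases}$$

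The last rate does not depend on $s$ or $d$. The estimator uses no knowledge of $F$.

For the lower bound, fix any nondegenerate $F$ and any continuous $G$ such that
$$\mathbb E\,T^{-2}<\infty,\qquad \overline G(t_0)>0,\qquad \int_{t>t_0}\frac{t^{-2}+t^{-4}}{\overline G(t)}\,F(dt)<\infty.$$
Let $\mathcal P$ be the set of laws with these marginals that satisfy H2–H5.

**Theorem 3.3.** *If $B$ is large enough, there is $c>0$ such that every estimator $\check\mu$, even one that uses $F$ and $G$, satisfies the following.*

*(i) For all $n$ and $0<\lambda\le n$,*
$$\sup_{\mathbb P\in\mathcal P}\mathbb P\big(\|\check\mu-\mu\|\ge c\,\omega_s(\lambda/n)\big)\ge e^{-\lambda}/4.$$

*(ii) If $\mathcal C$ has nonempty interior, then for $n$ large enough,*
$$\sup_{\mathbb P\in\mathcal P}\mathbb P\big(\|\check\mu-\mu\|\ge c\,\varepsilon_n^{s/(2s+d)}\big)\ge1/2.$$

**Remark 2.** Theorem 3.1 is uniform over $\mathcal P$, and its error probabilities are summable. Taking $\lambda=\log n$ in (i) gives $1/(4n)$, which is not summable. In this sense $\omega_s(\varepsilon_n)$ is the minimax rate of almost complete convergence for each such pair $(F,G)$, logarithms included.

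By (ii), it is also the minimax rate in probability when $\mathbb E\,T^{-p^\star}<\infty$. Otherwise the two bounds in probability differ by at most a factor $\log n$, since $\omega_s(\varepsilon_n)\le\omega_s(1/n)\log n$.

**Theorem 3.4.** *Under H1–H5 there is $A_0$, depending only on $B,d,K,t_0$ and $\mathcal C$, such that for $n$ large enough and every $A\ge A_0$, with probability at least $1-n^{-2}$,*
$$\|\bar\mu-\mu\|\lesssim A\,\omega_s(\varepsilon_n),$$
*provided $A\,\omega_s(\varepsilon_n)$ is below a constant of the same type. For fixed $A\ge A_0$, therefore, $\|\bar\mu-\mu\|=O_{a.s.}(\omega_s(\varepsilon_n))$.*

Let $\widetilde r_\ell$ be (2.3) with $T_i^{\star,-\ell}$ in place of $\widehat T_i^{\star,-\ell}$. The upper bounds rest on the decomposition
$$\widehat r_\ell-r_\ell=(\widehat r_\ell-\widetilde r_\ell)+(\widetilde r_\ell-\mathbb E\widetilde r_\ell)+(\mathbb E\widetilde r_\ell-r_\ell).\tag{3.1}$$
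Put $Q_\sigma(M)=\mathbb E\,h(T)^{2\sigma+d}$ and $b(M)=\mathbb E(u(T)-M)_+$. Since $Mh^{\sigma+d}=\min(u,M)$, we have
$$\beta_\sigma(M)=\mathbb E[u(T)h(T)^\sigma]=MQ_\sigma(M)+b(M),\qquad h_0^\sigma\le MQ_\sigma(M).\tag{3.2}$$

In the following propositions, H1–H5 hold, $0<\sigma\le s$, $\ell\in\{1,2\}$, and $M\in[1,n^2]$ is deterministic. They hold for $n$ large enough, uniformly in $\sigma$ and $M$.

**Proposition 3.5.** *With probability at least $1-4n^{-3}$,*
$$\|\widehat r_\ell-\widetilde r_\ell\|\lesssim M\{\varepsilon_n+Q_\sigma(M)\}.$$

**Proposition 3.6.** *With probability at least $1-n^{-3}$,*
$$\|\widetilde r_\ell-\mathbb E\widetilde r_\ell\|\lesssim M\{\varepsilon_n+Q_\sigma(M)\}.$$

**Proposition 3.7.** *We have $\|\mathbb E\widetilde r_\ell-r_\ell\|\lesssim\beta_\sigma(M)$.*

**Proposition 3.8.** *With probability at least $1-n^{-3}$,*
$$\widehat M_\sigma\le n^2,\qquad Q_\sigma(\widehat M_\sigma)\lesssim\varepsilon_n,\qquad \widehat M_\sigma\varepsilon_n+b(\widehat M_\sigma)\lesssim\omega_\sigma(\varepsilon_n).$$

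## 4. Comparison with other estimators

### 4.1. The local linear estimator

Take $d=1$, $\mathcal C=[0,1]$ and no censoring. The estimator $\mu^{LL}(x)$ of Bouhadjera and Ould Saïd (2020) is then the intercept $a_0$ minimizing
$$\sum_iT_i^{-2}\{T_i-a_0-a_1(X_i-x)\}^2K_0\big((X_i-x)/h\big).$$
Let $K_0$ be a continuous symmetric density supported in $[-1,1]$, with $K_0(0)>0$. Let $X$ have a smooth density supported in $[-3,3]$ and equal to a constant $\kappa>0$ on $[-1,2]$. Put $T=(10-X^2)\xi$, with $\xi$ independent of $X$.

**Proposition 4.1.**

*(i) If $\xi$ is uniform on $[1,2]$ and $h=n^{-1/7}$, then for $x\in\mathcal C$, $h^{-2}\{\mu^{LL}(x)-\mu(x)\}$ converges in probability to a negative constant.*

*(ii) Let $\mathbb P(\xi\le t)=t^p$ on $[0,1]$, with $2<p<5$, and put $\gamma=1-2/p$. There is $c>0$ such that, for every sequence with $h\to0$ and $nh\to\infty$,*
$$\liminf_n\mathbb P\big(\|\mu^{LL}-\mu\|\ge cn^{-2\gamma/3}\big)>0.$$

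The law in (i) meets the assumptions under which (1.1) was stated, so (1.1) is false. In its proof, $r_\ell(x)r_2(x)$ is moved inside an integral whose total mass is of order $h^2$ rather than $1$.

The law in (ii) satisfies H2–H5 with $t_0=1$ and $s=2$, because $f(\cdot|t)$ is one fixed smooth function for all $t\le1$. Our estimator attains the exponent $\min(2/5,\gamma)$ there, which exceeds $2\gamma/3$.

### 4.2. The role of H3

**Proposition 4.2.** *In the setting of Theorem 3.3, let $t_0>0$ and $F(t)\asymp t^p$ as $t\downarrow0$, with $2<p<4$ and $\gamma=1-2/p$. If H3 is omitted from the definition of $\mathcal P$, there is $c>0$ such that, for $n$ large enough and every estimator,*
$$\sup_{\mathbb P\in\mathcal P}\mathbb P\big(\|\check\mu-\mu\|\ge cn^{-s\gamma/(s+d\gamma)}\big)\ge c.$$

This exponent is smaller than both $\gamma$ and $s/(2s+d)$. Thus no bound based only on moments and on the smoothness of $r_1,r_2$ can give Corollary 3.2.

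The table lists the exponents $a$ in $n^{-a}$ for $s=2$ and $d=1$, ignoring logarithms.

| $p$ | Local linear, at most | Any estimator without H3, at most | Theorem 3.1 |
|---|---|---|---|
| $5/2$ | $2/15$ | $2/11$ | $1/5$ |
| $3$ | $2/9$ | $2/7$ | $1/3$ |
| $7/2$ | $2/7$ | $6/17$ | $2/5$ |

## 5. Proofs and auxiliary results

For fixed $\ell,\sigma,M$, write $Q=Q_\sigma(M)$ and
$$K_i(x)=K\Big(\frac{X_i-x}{h_i}\Big),\qquad \zeta_i=\min\Big\{1,\frac{T_i^{\star,-\ell}}{Mh_i^d}\Big\}.$$
Define $\widehat\zeta_i$ likewise from $\widehat T_i^{\star,-\ell}$. Then $\widetilde r_\ell=(M/n)\sum_i\zeta_iK_i$ and $\widehat r_\ell=(M/n)\sum_i\widehat\zeta_iK_i$.

For $t\le t_0$ we have $t^{-\ell}/\overline G(t)\lesssim u(t)$. Also $u/(Mh^d)=h^\sigma$ when $u\le M$, and $h=1$ otherwise. Hence
$$\zeta_i\lesssim\delta_i\,h(T_i)^\sigma\quad\text{on }\{T_i\le t_0\}.\tag{5.1}$$

### Proof of Propositions 3.5 and 3.6

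We need two lemmas. For uncensored $i$, put $\Delta_i=\log\{\overline G(Y_i)/\overline G_n(Y_i)\}$ and $D_i=\min(1,|\Delta_i|)$. For censored $i$, put $D_i=0$. The first lemma controls all the weights, up to the largest observation.

**Lemma 5.1.** *There is a universal constant $c$ such that, for $n\ge3$,*
$$\mathbb P\Big(\sum_iD_i^2>c\log n\Big)\le3n^{-3}.$$

*Proof.* Let $N(t)=\#\{i:Y_i\le t,\delta_i=0\}$ and $\Lambda=-\log\overline G$. For $t\le\max_iY_i$, set
$$Z(t)=\int_0^tR^{-1}(dN-R\,d\Lambda).$$

*Step 1.* Almost surely no censored observation is tied with another observation. Thus $R$ takes distinct values at the jumps of $N$. Since $0\le-\log(1-v)-v\le v^2$ on $[0,1/2]$, each uncensored $i$ satisfies
$$0\le\Delta_i-Z(Y_i)\le\sum_{k>R(Y_i)}k^{-2}\le 1/R(Y_i).$$
At most $k$ indices have $R(Y_i)\le k$, so $\sum_iR(Y_i)^{-2}\le2$. Consequently
$$\sum_iD_i^2\le4+2\sum_i\min\{1,|Z(Y_i)|\}^2.\tag{5.2}$$

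*Step 2.* Let $m_0=\lfloor\log_2n\rfloor$. For $-1\le m\le m_0$, define the stopping times $\tau_m=\inf\{t\ge0:R(t+)<2^{m+1}\}$. For $m\ge0$, we have $2^m\le R<2^{m+1}$ on $(\tau_m,\tau_{m-1}]$, so $N$ jumps at most $2^m$ times there. Put
$$Z_m=\sup_{\tau_m\le t\le\tau_{m-1}}|Z(t)-Z(\tau_m)|,\qquad V_m=2^m\min(1,Z_m)^2.$$

For $0<y\le1$, let $\theta=2^{m-1}y$ and $H=\pm\theta R^{-1}\mathbf 1_{(\tau_m,\tau_{m-1}]}$. Then $|H|\le1/2$, so $\log(1+H)\ge H-H^2$. Moreover $\int H^2dN\le\theta^22^{-m}$. Inequality (A3) gives
$$\mathbb P(Z_m>y\mid\mathcal F_{\tau_m})\le2\exp(-\theta y+\theta^22^{-m})=2\exp(-2^my^2/4).$$
Since $V_m\le2^m$, it follows that $\mathbb P(V_m>v\mid\mathcal F_{\tau_m})\le2e^{-v/4}$ for all $v>0$. Integration yields $\mathbb E[e^{V_m/8}\mid\mathcal F_{\tau_m}]\le3$.

The variables $V_k$ with $k>m$ are $\mathcal F_{\tau_m}$-measurable. Successive conditioning therefore gives
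$$\mathbb E\exp\Big(\frac18\sum_mV_m\Big)\le3^{m_0+1}\le3n^2.$$
Hence $\sum_mV_m\le40\log n$ with probability at least $1-3n^{-3}$.

*Step 3.* If $2^k\le R(Y_i)<2^{k+1}$, then $|Z(Y_i)|\le\sum_{m\ge k}Z_m$. Fewer than $2^{k+1}$ indices are of this kind. By Young's convolution inequality,
$$\sum_i\min\{1,|Z(Y_i)|\}^2\le2\sum_k\Big(\sum_{m\ge k}2^{-(m-k)/2}V_m^{1/2}\Big)^2\le\frac{2}{(1-2^{-1/2})^2}\sum_mV_m.$$
Together with (5.2), this proves the lemma. ∎

**Lemma 5.2.** *With probability at least $1-n^{-3}$,*
$$\Big\|\sum_i\big(\zeta_iK_i-\mathbb E[\zeta_iK_i]\big)\Big\|+\Big\|\sum_i\zeta_i^2|K_i|\Big\|\lesssim nQ+\log n.$$

*Proof.* Fix $x\in\mathcal C$. By (2.1) and H4,
$$\mathbb E\big[\zeta_1^2|K_1(x)|\,\mathbf 1_{\{T_1>t_0\}}\big]\lesssim M^{-2}h_0^{-d}=h_0^{2\sigma+d}\le Q.$$
By (5.1) and the bound $f(\cdot|t)\le B$ in H3,
$$\mathbb E\big[\zeta_1^2|K_1(x)|\,\mathbf 1_{\{T_1\le t_0\}}\big]\lesssim\mathbb E\,h(T)^{2\sigma+d}=Q.$$
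The variables $\zeta_iK_i(x)$ and $\zeta_i^2|K_i(x)|$ are therefore bounded by $\sup|K|$ and have second moments $\lesssim Q$. The latter also have means $\lesssim Q$.

Apply (A1) with $y=(3d+5)\log n$ at each point of an $n^{-3}$-net of $\mathcal C$ with $O(n^{3d})$ points. This gives the bound on the net with the stated probability. Both sums and their expectations are Lipschitz in $x$, with constants $\lesssim n/h_0\le nM\le n^3$. The bound thus extends to $\mathcal C$. ∎

Proposition 3.6 follows by multiplying the first term of Lemma 5.2 by $M/n$.

For Proposition 3.5, note that $\widehat T_i^{\star,-\ell}=e^{\Delta_i}T_i^{\star,-\ell}$ for uncensored $i$. If $|\Delta_i|\le1$, then $|\widehat\zeta_i-\zeta_i|\le(e^{|\Delta_i|}-1)\zeta_i\le2D_i\zeta_i$. Otherwise $|\widehat\zeta_i-\zeta_i|\le1=D_i^2$. For censored $i$, both variables vanish. In every case
$$|\widehat\zeta_i-\zeta_i|\le\zeta_i^2+D_i^2,$$
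and so
$$\|\widehat r_\ell-\widetilde r_\ell\|\le\frac Mn\Big(\Big\|\sum_i\zeta_i^2|K_i|\Big\|+\sup|K|\sum_iD_i^2\Big).$$
Lemmas 5.1 and 5.2 complete the proof. ∎

### Proof of Proposition 3.7

By H1, for $g\in\Sigma(s,B)$, $x\in\mathcal C$ and $0<h\le1$,
$$\Big|\int K(z)g(x+hz)\,dz-g(x)\Big|\lesssim h^s\le h^\sigma.\tag{5.3}$$

Let $W=T_1^{\star,-\ell}h_1^{-d}$. By (2.1),
$$\mathbb E[WK_1(x)]-r_\ell(x)=\int t^{-\ell}\Big\{\int K(z)f(x+h(t)z\,|\,t)\,dz-f(x|t)\Big\}F(dt).$$
If $h(t)$ is replaced by $h_0$ throughout, this expression is $\lesssim h_0^\sigma$ in absolute value, by (5.3) applied to $r_\ell$. The replacement affects only $t\le t_0$. By H3 and (5.3), its effect is
$$\lesssim\int_{t\le t_0}t^{-\ell}\{h(t)^\sigma+h_0^\sigma\}F(dt)\lesssim\beta_\sigma(M).$$

It remains to bound the effect of truncation. We have $(W-M)_+\le W\zeta_1\le W^2/M$. By H4,
$$\mathbb E\big[(W-M)_+|K_1(x)|\,\mathbf 1_{\{T_1>t_0\}}\big]\lesssim M^{-1}h_0^{-d}=h_0^\sigma.$$
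By (5.1) and H3,
$$\mathbb E\big[(W-M)_+|K_1(x)|\,\mathbf 1_{\{T_1\le t_0\}}\big]\lesssim\int_{t\le t_0}t^{-\ell}h(t)^\sigma F(dt)\lesssim\beta_\sigma(M).$$
Since $h_0^\sigma\le\beta_\sigma(M)$ by (3.2), the result follows. ∎

### Proof of Proposition 3.8

Write $\omega=\omega_\sigma(\varepsilon_n)$ and $M^*=\omega/\varepsilon_n$. Any minimizer in the definition of $\omega$ is at most $M^*$, so $\beta_\sigma(M^*)\le\omega$. Taking $M=1$ in that definition gives $M^*\le1+n\,\mathbb Eu(T)\lesssim n$.

Let $S(M)$ be the sum in (2.4). It is nonincreasing in $M$, and its terms are independent and lie in $[0,1]$. We always have $h_i\le h(T_i)$, with equality unless $T_i$ is short and censored. Therefore
$$nQ_\sigma(M)/B\le\mathbb ES(M)\le nQ_\sigma(M).$$

Let $M^+$ be the power of two in $[e^5M^*,2e^5M^*)$. By (3.2),
$$\mathbb ES(M^+)\le n\beta_\sigma(M^+)/M^+\le e^{-5}\log n.$$
By (A2), $\mathbb P(S(M^+)\ge\log n)\le n^{-4}$. Outside this event $\widehat M_\sigma\le M^+$. Hence $\widehat M_\sigma\varepsilon_n\lesssim\omega$, and $\widehat M_\sigma\le n^2$ for large $n$.

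Let $M^-$ be the largest power of two with $Q_\sigma(M^-)\ge32B\varepsilon_n$. It exists for large $n$, because $Q_\sigma(1)=1$ and $Q_\sigma(M)\to0$. Then $\mathbb ES(M^-)\ge32\log n$, and (A2) gives $\mathbb P(S(M^-)\le\log n)\le n^{-4}$. Outside this event $\widehat M_\sigma>M^-$, so $Q_\sigma(\widehat M_\sigma)<32B\varepsilon_n$.

Finally, for every $M\ge1$,
$$b(M)\le b(M^*)+M^*\,\mathbb P(u(T)>M)\le\omega+M^*Q_\sigma(M).$$
Taking $M=\widehat M_\sigma$ gives $b(\widehat M_\sigma)\lesssim\omega$. ∎

### Proof of Theorems 3.1 and 3.4

Apply Propositions 3.5–3.8 with $\sigma=s$, with every $\sigma_j\le s$, and with all powers of two $M\le n^2$. There are $O(\log^2n)$ combinations, so all the conclusions hold together with probability at least $1-n^{-2}$. On this event, (3.1) and (3.2) give, for each such $\sigma$,
$$\|\widehat r_\ell(\cdot;\sigma,\widehat M_\sigma)-r_\ell\|\le A_0\{\widehat M_\sigma\varepsilon_n+b(\widehat M_\sigma)\}\lesssim\omega_\sigma(\varepsilon_n),\tag{5.4}$$
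where $A_0\ge1$ depends only on $B,d,K,t_0$ and $\mathcal C$.

By H2, $\|\mu\|\le B^2$. Whenever $\|g_2-r_2\|\le1/(2B)$, we thus have
$$\|g_1/g_2-\mu\|\le2B\big(\|g_1-r_1\|+B^2\|g_2-r_2\|\big).\tag{5.5}$$
Since $\omega_s(\varepsilon_n)\to0$, Theorem 3.1 follows from (5.4), (5.5) and the Borel–Cantelli lemma.

For Theorem 3.4, let $k$ be the largest index with $\sigma_k\le s$, and put $b^*=A_0\,b(\widehat M_{\sigma_k})$. After the projection onto $I_{\ell,k}(x)$, the error is at most $2A\widehat M_{\sigma_k}\varepsilon_n+b^*$, by (5.4).

The exponent $(2\sigma+d)/(\sigma+d)$ increases with $\sigma$, so $\widehat M_\sigma$ is nonincreasing in $\sigma$. For $j<k$ we therefore have $b(\widehat M_{\sigma_j})\le b(\widehat M_{\sigma_k})$. By (5.4), $I_{\ell,j}(x)$ contains a point within $b^*$ of $r_\ell(x)$. The projection of a number onto this interval lies between that number and this point. Each later projection thus keeps the error below the larger of $b^*$ and its previous value. By Proposition 3.8,
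$$\|\bar r_\ell-r_\ell\|\lesssim A\,\omega_{\sigma_k}(\varepsilon_n).$$

The map $\sigma\mapsto\sigma/(\sigma+d)$ is $1$-Lipschitz, and $u\ge1$. For $M\le n^2$ this gives
$$\beta_{\sigma_k}(M)\le M^{s-\sigma_k}\beta_s(M)\le e^2\beta_s(M).$$
The minimizer defining $\omega_s(\varepsilon_n)$ is at most $n^2$ for large $n$. Hence $\omega_{\sigma_k}(\varepsilon_n)\le e^2\omega_s(\varepsilon_n)$, and (5.5) finishes the proof. ∎

### Proof of Corollary 3.2

Put $q=p^\star/2=(2s+d)/(s+d)$, so that $1-1/q=s/(2s+d)$. As $M\to\infty$,
$$M^{q-1}\beta_s(M)=\mathbb E\big[u(T)\min\{u(T),M\}^{q-1}\big]\uparrow\mathbb E\,u(T)^q.$$
The limit is finite exactly when $\mathbb E\,T^{-p^\star}<\infty$. In that case, $M=\varepsilon_n^{-1/q}$ gives the bound in (i).

Conversely, let $M^*=\omega_s(\varepsilon_n)/\varepsilon_n$. Since $\beta_s(M^*)\le\omega_s(\varepsilon_n)\to0$, we have $M^*\to\infty$. Moreover
$$(M^*)^{q-1}\beta_s(M^*)\le\omega_s(\varepsilon_n)^q\,\varepsilon_n^{1-q}.$$
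The right side is bounded under the rate in (i), so the limit above is finite.

In (ii), $\mathbb P(u(T)>v)\asymp\min(1,v^{-p/2})$, and hence
$$\beta_s(M)\asymp\int_0^\infty\min(1,v/M)^{q-1}\min(1,v^{-p/2})\,dv.$$
This is of order $M^{1-q}$, $M^{1-q}\log(eM)$ or $M^{1-p/2}$, according as $p>2q$, $p=2q$ or $p<2q$. Minimizing $M\varepsilon_n+\beta_s(M)$ gives the three rates. ∎

### Proof of Theorem 3.3 and Proposition 4.2

Here constants may also depend on $F$, $G$ and $s$. It suffices to treat estimators that see all of $(T_i,X_i,C_i)$.

*Step 1. The alternatives.* Under $\mathbb P_0$, let $X$ be independent of $T$ and uniform on a ball containing $\mathcal C'$. Its density $f_0$ equals a constant $\kappa$ on $\mathcal C'$, and $\mu\equiv\mu_0=\mathbb ET^{-1}/\mathbb ET^{-2}$. The number $\mu_0$ is the mean of the nondegenerate law proportional to $t^{-2}F(dt)$. So there is $t_1<\mu_0$ with $F(t_1)>0$.

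Take a smooth $\psi$ supported in the unit ball, with $|\psi|\le1$, $\psi(0)=1$ and $\int\psi=0$. Let $x_0\in\mathcal C$ and $0<\eta\le1/2$. Let $a(t)\in[0,1]$ vanish for $t>t_1$, and let $k(t)\in(0,1]$. Define $\mathbb P_1$ by keeping $F$ and $G$ and setting
$$f(x|t)=f_0(x)\Big\{1+\eta\,a(t)\,\psi\Big(\frac{x-x_0}{k(t)}\Big)\Big\}.\tag{5.6}$$
This is a probability density for each $t$, and it lies between $f_0/2$ and $3f_0/2$. Bounding the Kullback–Leibler divergence by the $\chi^2$ divergence gives
$$\mathrm{KL}(\mathbb P_1^{\otimes n},\mathbb P_0^{\otimes n})\le n\kappa\eta^2\Big(\int\psi^2\Big)\,\mathbb E[a(T)^2k(T)^d].\tag{5.7}$$
Under $\mathbb P_1$,
$$\mu_0-\mu(x_0)=\frac{\eta\,\mathbb E[(\mu_0-T)T^{-2}a(T)]}{\mathbb E[T^{-2}\{1+\eta a(T)\}]}\ge\frac{\eta(\mu_0-t_1)}{2\,\mathbb ET^{-2}}\,\mathbb E[T^{-2}a(T)].\tag{5.8}$$

By Taylor's formula, the functions $k^s\psi((\cdot-x_0)/k)$, $0<k\le1$, all lie in one class $\Sigma(s,B_\psi)$. Hence, for $B$ large enough, $\mathbb P_0\in\mathcal P$, and $\mathbb P_1\in\mathcal P$ whenever $a\le k^s$. We take $\eta$ so small that $\kappa\eta^2\int\psi^2\le1$.

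*Step 2. Part (i).* By continuity, choose $M\ge1$ with $Q_s(M)=\lambda/n$. Let $k=h$ be given by (2.2) with $\sigma=s$, and let $a=h^s\mathbf 1_{(0,t_1]}$. The divergence (5.7) is then at most $\lambda$.

On $(0,t_1]$ we have $t^{-2}\ge u(t)/\max(t_0,t_1)^2$. Since $uh^s$ is nonincreasing,
$$\mathbb E[u(T)h(T)^s\mathbf 1_{\{T\le t_1\}}]\ge F(t_1)\beta_s(M).$$
Also, by (3.2),
$$\omega_s(\lambda/n)\le MQ_s(M)+\beta_s(M)\le2\beta_s(M).$$
The separation (5.8) is therefore at least a constant times $\omega_s(\lambda/n)$, and (A5) proves (i).

*Step 3. Part (ii).* Take $k\equiv\varepsilon_n^{1/(2s+d)}$ and $a=k^s\mathbf 1_{(0,t_1]}$. Use $m\asymp k^{-d}$ centres in $\mathcal C$ at mutual distances greater than $2k$. By (5.8), the resulting RER functions and $\mu_0$ are pairwise separated by a constant times $\eta k^s$. By (5.7), each divergence is at most $\kappa\eta^2(\int\psi^2)\log n$. This is below $(\log m)/10$ for a small fixed $\eta$ and large $n$, so (A5) proves (ii).

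*Step 4. Proposition 4.2.* Take a constant $k$ and $a=\mathbf 1_{(0,\tau]}$, where $\tau^{p-2}=k^s$ and $nk^d\tau^p=1$. Then $k^s=n^{-s\gamma/(s+d\gamma)}$ and $\tau\to0$. We have $\mathbb E[T^{-2}a(T)]\asymp k^s$ and $\mathbb E[T^{-1}a(T)]=O(k^s)$. Hence H2 still holds for $B$ large enough, as do H4 and H5. The divergence (5.7) is bounded and the separation (5.8) is of order $k^s$. Apply (A5). ∎

### Proof of Proposition 4.1

Here $\mu(x)=c_\xi(10-x^2)$, with $c_\xi=\mathbb E\xi^{-1}/\mathbb E\xi^{-2}$. Put $z_i=(X_i-x)/h$ and
$$S_j=\frac1{nh}\sum_iT_i^{-2}z_i^jK_0(z_i),\qquad E_j=\frac1{nh}\sum_iT_i^{-2}\{T_i-\mu(X_i)\}z_i^jK_0(z_i).$$
Since $\mu$ is quadratic, the normal equations give
$$\mu^{LL}(x)-\mu(x)=\frac{-c_\xi h^2(S_2^2-S_1S_3)+S_2E_0-S_1E_1}{S_0S_2-S_1^2}.$$

We have $\mathbb EE_j=0$, and $\mathbb ES_j\to r_2(x)\int z^jK_0$ uniformly on $\mathcal C$. Suppose that $\mathbb E\xi^{-2a}<\infty$ for some $a\in(1,2]$, and put $\gamma'=1-1/a$. By (A4), $E_j$ and $S_j-\mathbb ES_j$ are $O_{\mathbb P}((nh)^{-\gamma'})$. Hence
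$$\mu^{LL}(x)-\mu(x)=-c_\xi\Big(\int z^2K_0\Big)h^2\{1+o_{\mathbb P}(1)\}+O_{\mathbb P}\big((nh)^{-\gamma'}\big),\tag{5.9}$$
with probability bounds that do not depend on $x\in\mathcal C$. Taking $a=2$ proves (i).

For (ii), put $v_n=n^{-\gamma}/h$ and $e_n=h^2+\min(1,v_n)$. Since $h^2+v_n\ge(h^2)^{1/3}v_n^{2/3}$, we have $e_n\ge n^{-2\gamma/3}$.

As $\gamma<3/5$, we can choose $0<\gamma'<\min(\gamma,1/2)$ such that $\alpha=(2+\gamma')/3$ satisfies $\alpha\gamma<\gamma'$. The moment required for (5.9) is then finite, and
$$h^2+v_n\ge h^{2(1-\alpha)}v_n^\alpha=n^{-\alpha\gamma}h^{-\gamma'}.$$
Together with $nh\to\infty$, this gives $(nh)^{-\gamma'}=o(e_n)$.

Let $\mu^{LL}_{-i}$ be the fit without observation $i$. Let $\mathcal A_i$ be the event that:

- $X_i\in\mathcal C$, and $\xi_i\le n^{-1/p}<\xi_j$ for all $j\ne i$;
- at $x=X_i$, the fit without $i$ is nonsingular, has $S_0\le c_1$, and satisfies $\mu^{LL}_{-i}(X_i)-\mu(X_i)\le-c_2h^2+\eta_ne_n$.

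Condition on $(X_i,\xi_i)$ and apply (5.9) to the other observations. For suitable $c_1,c_2>0$ and $\eta_n\to0$,
$$\mathbb P(\mathcal A_i)\ge\frac\kappa n\big\{(1-1/n)^{n-1}-o(1)\big\}.$$
These events are disjoint, so their union has probability at least $\kappa/e-o(1)$.

At $x=X_i$, observation $i$ enters the fit with $z_i=0$. The rank-one update formula for least squares gives
$$\mu^{LL}(X_i)=(1-\theta)\mu^{LL}_{-i}(X_i)+\theta T_i,\qquad \frac\theta{1-\theta}\ge\frac{K_0(0)T_i^{-2}}{c_1nh}\quad\text{on }\mathcal A_i.$$
On $\mathcal A_i$ we have $T_i\le10n^{-1/p}$. Thus $\theta\ge c\min(1,v_n)$, and $\mu(X_i)-T_i\ge c$ for large $n$. It follows that
$$\mu(X_i)-\mu^{LL}(X_i)\ge(1-\theta)c_2h^2+c\theta-\eta_ne_n\ge c'e_n,$$
which proves (ii). ∎

## 6. Appendix

**(A1) Bernstein's inequality** (Boucheron et al., 2013, Chapter 2). If the $\xi_i$ are independent, $|\xi_i|\le a$ and $\sum_i\mathbb E\xi_i^2\le v$, then for $y>0$,
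$$\mathbb P\Big(\Big|\sum_i(\xi_i-\mathbb E\xi_i)\Big|>\sqrt{2vy}+ay\Big)\le2e^{-y}.$$

**(A2) Chernoff's bounds** (same reference). If $S$ is a sum of independent variables in $[0,1]$, then for $y\ge\mathbb ES$,
$$\mathbb P(S\ge y)\le(e\,\mathbb ES/y)^y,\qquad \mathbb P(S\le\mathbb ES/2)\le e^{-\mathbb ES/8}.$$

**(A3) Exponential supermartingale** (Andersen et al., 1993, Chapter II). Let $\mathcal F_t$ be generated by all the $T_i$ and by the events $\{C_i\le v\}$, $v\le t$. Then $N$ has compensator $\int R\,d\Lambda$. For predictable $H$ with $|H|\le1/2$,
$$\mathcal E_t=\exp\Big\{\int_0^t\log(1+H)\,dN-\int_0^tHR\,d\Lambda\Big\}$$
is a nonnegative local martingale. If $H$ vanishes up to a stopping time $\tau$, the maximal inequality gives $\mathbb P(\sup_t\mathcal E_t\ge e^y\mid\mathcal F_\tau)\le e^{-y}$.

**(A4) Moment inequality** (von Bahr and Esseen, 1965). For independent centred $\xi_i$ and $1\le a\le2$,
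$$\mathbb E\Big|\sum_i\xi_i\Big|^a\le2\sum_i\mathbb E|\xi_i|^a.$$

**(A5) Testing bounds** (Tsybakov, 2009, Theorems 2.2 and 2.5). Suppose the parameters of $P_0,\dots,P_m$ are at mutual distances at least $2\rho$. For any estimator, let $\pi$ be the largest of its probabilities of an error of at least $\rho$ under these laws.

- If $m=1$ and $\mathrm{KL}(P_1,P_0)\le\lambda$, then $\pi\ge e^{-\lambda}/4$.
- If $\mathrm{KL}(P_j,P_0)\le(\log m)/10$ for all $j$, and $m$ exceeds an absolute constant, then $\pi\ge1/2$.

## 7. Conclusion

A bandwidth that depends on the lifetime removes the boundedness assumptions from censored relative error regression. Under smoothness of the covariate law given a short lifetime, the classical uniform rate persists down to the inverse moment of order $4-2d/(s+d)$. Below that order, $\omega_s(\log n/n)$ is the optimal almost complete rate, and it is attained without knowing the smoothness or the lifetime law.

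Two points remain open. At a fixed confidence level, our bounds may differ by a logarithmic factor when the critical moment is infinite. Also, the threshold $A$ of the adaptive estimator depends on the bound $B$.
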